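\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,mathtools,enumerate,hyperref}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inProd}[2]{\langle #1 , #2 \rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title{Shapes of faces of projectionally exposed cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
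\maketitle

\begin{abstract}
In a projectionally exposed (p-exposed) cone, each face is the image of the cone under an idempotent linear map. We ask how many different faces such a cone can have, up to linear isomorphism. We prove that a semialgebraic p-exposed cone has only finitely many. For arbitrary cones we measure the set of isomorphism types by a Hausdorff dimension, and we find its largest value in $\R^5$, the first space in which it can be positive. This value is $1/2$ for p-exposed cones, $1$ for amenable cones and $\infty$ for nice cones. For p-exposed cones in $\R^n$ it lies between $(n-4)/2$ and $n^2/8$. These results give obstructions to p-exposedness that do not depend on how the faces are placed in the cone. For example, the doubly nonnegative cones of order at least five are not p-exposed.
\end{abstract}

\section{Introduction}\label{sec:int}
Several properties used in conic optimization describe how well a closed convex cone behaves near its faces. Projectional exposedness (p-exposedness) comes from facial reduction \cite{BW81}, niceness from duality theory \cite{Pa13}, and amenability from error bounds \cite{L21}. We recall the definitions in Section~\ref{sec:exp}. They are related by
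\begin{equation}\label{eq:chain}
\text{p-exposed}\ \Longrightarrow\ \text{amenable}\ \Longrightarrow\ \text{nice}\ \Longrightarrow\ \text{facially exposed},
\end{equation}
see \cite[Propositions~9 and~13]{L21} and \cite[Theorem~3]{Pa13}. The last two implications cannot be reversed in $\R^4$ \cite{LRS22,Ro14}. Louren\c{c}o, Roshchina and Saunderson \cite{LRS25} showed that the first cannot be reversed in $\R^5$, by finding two p-exposed cones whose intersection is not p-exposed.

Let us say that two cones have the same \emph{shape} if they are linearly isomorphic. In the example of \cite{LRS25}, the face that admits no projection is the cone over a disk. Its shape is harmless, and the obstruction comes from the way the rest of the cone approaches it. Moreover, the inner approximations of \cite{LRS25} keep one exposed face of any shape and reduce the faces outside it to rays. This suggests keeping many faces at once, and it leads to the following question: \emph{how many different shapes can the faces of a p-exposed cone have?}

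The closest earlier result that we know is due to Gouveia, Ito and Louren\c{c}o \cite{GIL25}. They prove that the faces of a homogeneous cone form finitely many orbits under its automorphism group, and they deduce that homogeneous cones are p-exposed. Our first theorem shows that, for semialgebraic cones, p-exposedness alone forces the number of shapes to be finite.

\begin{theorem}\label{thm:finite}
The p-exposed faces of a semialgebraic closed convex cone have only finitely many shapes. The same holds for cones definable in any o-minimal expansion of the real field.
\end{theorem}

For general cones this fails, and we need a finer way of counting. For a pointed cone $\K$, we define in Section~\ref{sec:mu} the \emph{number of moduli} $\mu(\K)$ of its faces. It is the infimum of the Hausdorff dimensions of those sets of cones that contain a copy of every face of $\K$. It is zero when there are only countably many shapes, which is always the case in dimension at most four. In dimension five it separates the first three classes in \eqref{eq:chain}. A closed convex cone is called \emph{regular} if it is pointed and has nonempty interior.

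\begin{theorem}\label{thm:five}
Among regular cones $\K\subset\R^5$, the maximum of $\mu(\K)$ is
\begin{enumerate}[$(a)$]
\item $1/2$ for p-exposed cones;
\item $1$ for amenable cones;
\item $\infty$ for nice cones.
\end{enumerate}
The maximum in $(b)$ is attained by an intersection of two semialgebraic p-exposed cones.
\end{theorem}

The last assertion strengthens \cite[Theorem~1.3]{LRS25}. The faces of this intersection cannot all occur, in any position, among the faces of a p-exposed cone in $\R^5$. By Theorem~\ref{thm:finite}, they cannot all occur in a semialgebraic p-exposed cone of any dimension either. In higher dimensions we prove the following bounds, which do not match.

\begin{theorem}\label{thm:general}
Every regular p-exposed cone $\K\subset\R^n$ satisfies $\mu(\K)\le n^2/8$. For each $n\geq5$ there is one with $\mu(\K)\geq(n-4)/2$.
\end{theorem}

The starting point is that two projections at distance $\delta$ have images whose shapes differ by at most $\delta^2$. Along a smooth path of projections these errors vanish in the limit, so the shape is constant. This step is a form of Kato's parallel transport \cite{Ka50}. For state-preserving projections on duals of $C^*$-algebras it is the rigid transport theorem of Avron, Fraas, Graf and Grech \cite[Proposition~3]{AFGG12}. Combining it with cell decomposition gives Theorem~\ref{thm:finite}.

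For a general cone there may be no such paths. The shape then behaves like a function on its critical set, which need not be constant, as in Whitney's example \cite{Wh35}. The main work is to bound the size of the set of projections. In $\R^5$ we show that, apart from faces of countably many shapes, suitably chosen projections are locally Lipschitz functions of one real parameter.

Section~\ref{sec:prel} contains the definitions. In Section~\ref{sec:transport} we prove Theorem~\ref{thm:finite} and the upper bound of Theorem~\ref{thm:general}, and we treat the doubly nonnegative cone. Section~\ref{sec:five} gives the upper bounds in $\R^5$, and Section~\ref{sec:examples} gives the examples. Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries and notation}\label{sec:prel}
All cones are closed and convex. We use Euclidean norms and the associated operator norms. The dual cone $\K^*$ consists of the linear functionals that are nonnegative on $\K$. For a vector $w$ and a functional $\ell$, we write $w\ell$ for the map $x\mapsto\ell(x)w$. The \emph{cone over} a compact convex set $C$ is $\cone(\{1\}\times C)$. Hausdorff distance and Hausdorff dimension are denoted by $d_H$ and $\dim_H$.

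For cones $F,G$ in the same space, let $d(F,G)$ be the Hausdorff distance between their intersections with the unit ball. Thus $d(F,G)\le\varepsilon$ if and only if each point $x$ of either cone is within $\varepsilon\norm{x}$ of the other cone. For invertible linear maps $U,U'$ this gives
\begin{equation}\label{eq:dlip}
\begin{aligned}
d(UF,UG)&\le\norm{U}\|U^{-1}\|\,d(F,G),\\
d(UF,U'F)&\le\|U-U'\|\max\{\|U^{-1}\|,\|U'^{-1}\|\}.
\end{aligned}
\end{equation}
For cones over subsets of a fixed ball, $d$ is bi-Lipschitz equivalent to the Hausdorff distance between those subsets. If $F_j\to F$, then each compact subset of the interior of $F$ lies in $F_j$ for large $j$.

\subsection{Notions of exposedness}\label{sec:exp}
A face $F$ of $\K$ is
\begin{itemize}
\item \emph{exposed} if $F=\K\cap\ker h$ for some $h\in\K^*$;
\item \emph{nice} if every functional on $\lspan F$ that is nonnegative on $F$ extends to an element of $\K^*$;
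\item \emph{amenable} if there is $\kappa>0$ with $\dist(x,F)\le\kappa\dist(x,\K)$ for all $x\in\lspan F$;
\item \emph{p-exposed} if $F=P\K$ for an idempotent linear map $P$.
\end{itemize}
The cone has one of the properties in \eqref{eq:chain} when all of its faces do. We use three known facts. Polyhedral cones are p-exposed \cite[Corollary~3.4]{ST90}. Facially exposed cones of dimension three are p-exposed \cite[Theorem~4.6]{ST90}. An intersection of two amenable cones is amenable \cite[Proposition~3.4]{LRS22}.

An extreme ray $\R_+v$ of a regular cone is always p-exposed: take $P=vu$, where $u\in\K^*$ and $u(v)=1$. A p-exposed face is nice, because a functional extends by composition with $P$. Finally, a p-exposed face of a p-exposed face is p-exposed, and a nice face of a nice face is nice.

\subsection{Counting shapes}\label{sec:mu}
The space of shapes is not Hausdorff in its quotient topology \cite{Be60}, so we measure sets of representatives. For a family $\FF$ of pointed $k$-dimensional cones, let
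\[
\mu(\FF)\coloneqq\inf_{\RR}\ \dim_H(\RR,d).
\]
Here $\RR$ ranges over the sets of regular cones in $\R^k$ that contain a cone of the same shape as each member of $\FF$, and $\mu(\emptyset)=0$. Like Hausdorff dimension, $\mu$ is monotone and satisfies
\begin{equation}\label{eq:stable}
\mu\Big(\bigcup_{i=1}^\infty\FF_i\Big)=\sup_i\mu(\FF_i).
\end{equation}
For a pointed cone $\K$, we let $\mu(\K)$ be the maximum over $k$ of the value of $\mu$ on the family of $k$-dimensional faces of $\K$.

We need two ways of bounding $\mu$ from below. Let $v_1,\dots,v_N\in\R^3$, $N\geq5$, be vectors any three of which are independent. Write $[ijk]=\det(v_i,v_j,v_k)$ and consider the cross-ratios
\begin{equation}\label{eq:chi}
\chi_i\coloneqq\frac{[124]\,[13i]}{[12i]\,[134]},\qquad\chi\coloneqq(\chi_5,\dots,\chi_N).
\end{equation}
They are unchanged by invertible linear maps and by rescaling the $v_i$. In particular, $\chi$ is defined for a pointed three-dimensional cone with $N$ numbered extreme rays.

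\begin{lemma}\label{lem:lower}
Let $\FF$ be a set of regular cones in $\R^3$.
\begin{enumerate}[$(i)$]
\item We have $\mu(\FF)\geq\dim_H\FF-9$.
\item If each member of $\FF$ has exactly $N\geq5$ extreme rays, numbered in some way, then $\mu(\FF)\geq\dim_H\chi(\FF)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\RR$ be a set of representatives for $\FF$. The map $(U,R)\mapsto UR$ on $\mathrm{GL}_3(\R)\times\RR$ is locally Lipschitz by \eqref{eq:dlip}, and its image contains $\FF$. Hence $\dim_H\FF\le9+\dim_H\RR$, which proves $(i)$.

For $(ii)$, fix a convex $N$-gon. Every $N$-gon close to it has exactly one vertex near each of its vertices. Given a vertex of the fixed polygon, choose two independent functionals that are maximized only there. On each nearby $N$-gon both are maximized at the corresponding vertex, and the two maximum values determine that vertex linearly. These values are Lipschitz with respect to $d_H$. Therefore, on the space of cones with $N$ extreme rays, the values of $\chi$ for the $N!$ numberings are locally given by Lipschitz functions. This space is separable, so $\chi(\FF)$ is covered by countably many Lipschitz images of subsets of $\RR$.
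\end{proof}

\section{Transporting faces}\label{sec:transport}
For a cone $\K\subseteq\R^n$, let
\[
\PP(\K)\coloneqq\{P\in\R^{n\times n}\mid P^2=P,\ P\K\subseteq\K\}.
\]
For $P\in\PP(\K)$, the cone $P\K$ is the intersection of $\K$ with the range of $P$. The estimates of this section do not require it to be a face. They rest on the identity
\begin{equation}\label{eq:square}
x-PQx=(P-Q)^2x\qquad\text{whenever }Px=x,
\end{equation}
which holds for any idempotents $P,Q$, as one sees by expanding the square.

\subsection{Chains and paths of projections}

\begin{lemma}\label{lem:chain}
Let $P_0,P_1,\dots$ be a finite or infinite sequence in $\PP(\K)$. Suppose that $\delta_j\coloneqq\norm{P_j-P_{j+1}}\le1/2$ and $\sum_j\delta_j\le L$. Put
\[
W_j\coloneqq I+P_j-P_{j+1},\qquad U_j\coloneqq W_0\cdots W_{j-1},\qquad R_j\coloneqq U_jP_j\K,
\]
with $U_0=I$. Then $\norm{U_j}\le e^L$, $\|U_j^{-1}\|\le e^{2L}$, $R_{j+1}\subseteq R_j$ and
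\[
d(R_j,R_{j+1})\le e^{3L}\delta_j^2.
\]
\end{lemma}
\begin{proof}
The norm bounds follow from $\norm{W_j}\le1+\delta_j$ and $\|W_j^{-1}\|\le(1-\delta_j)^{-1}\le e^{2\delta_j}$. Since $W_jP_{j+1}=P_jP_{j+1}$, we have $W_jP_{j+1}\K\subseteq P_j\K$. If $x\in P_j\K$, then $P_jP_{j+1}x$ belongs to $W_jP_{j+1}\K$, and by \eqref{eq:square} it is within $\delta_j^2\norm{x}$ of $x$. Thus $d(P_j\K,W_jP_{j+1}\K)\le\delta_j^2$. Now apply $U_j$ and use \eqref{eq:dlip}.
\end{proof}

The next statement is the analogue for cones of \cite[Proposition~3]{AFGG12}.

\begin{proposition}\label{prop:path}
If $P:[0,1]\to\PP(\K)$ is Lipschitz, then $P(0)\K$ and $P(1)\K$ have the same shape.
\end{proposition}
\begin{proof}
Let $L$ be the Lipschitz constant. For $N\geq2L$, apply Lemma~\ref{lem:chain} to $P_j=P(j/N)$, $0\le j\le N$. We obtain maps $U^{(N)}$, bounded together with their inverses, such that
\[
d\big(P(0)\K,U^{(N)}P(1)\K\big)\le e^{3L}L^2/N.
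\]
A subsequence converges to an invertible map $U$, and $UP(1)\K=P(0)\K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If $\K$ is semialgebraic, or definable, then so is $\PP(\K)$. By $C^1$ cell decomposition \cite[Chapter~7]{vdD98}, such a set is a finite union of connected $C^1$ submanifolds. Two points of one submanifold are joined by a Lipschitz path in it. By Proposition~\ref{prop:path}, each submanifold contributes only one shape.
\end{proof}

To apply the theorem, it is enough to find a varying cross-ratio among the faces. We illustrate this with an amenable cone that is the intersection of two symmetric cones.

\begin{corollary}\label{cor:dnn}
For $n\geq5$, the cone of positive semidefinite $n\times n$ matrices with nonnegative entries is not p-exposed.
\end{corollary}
\begin{proof}
The cone of order $5$ is a face of those of higher order, so it suffices to show that its faces have infinitely many shapes. Let $v=(v_1,\dots,v_5)$ be close to the Lov\'asz umbrella
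\[
v_i^0=\big(\cos(2\pi i/5),\ \sin(2\pi i/5),\ \sqrt{\cos(\pi/5)}\big),
\]
with indices taken modulo $5$. Any three of the $v_i$ are independent. If $V$ is the matrix with rows $v_i^\top$, then $X\mapsto VXV^\top$ identifies
\[
F_v\coloneqq\{X\in\R^{3\times3}\mid X=X^\top\succeq0,\ v_i^\top Xv_j\geq0\text{ for }i\neq j\}
\]
with a face of our cone.

The five functionals $f_i(X)=v_i^\top Xv_{i+2}$ are independent. Indeed, if $\xi\neq0$ is orthogonal to $v_j$ and $v_{j+1}$, then $f_i(\xi\xi^\top)\neq0$ exactly when $i=j+2$. For $v=v^0$, all the $f_i$ vanish at the identity matrix and the other constraints are strict there. For $v$ near $v^0$ the same holds at a matrix near the identity. Hence each $f_i$ defines a facet of $F_v$. All the linear constraints are strict at $e_3e_3^\top$, so the boundary of $F_v$ also contains an open set of rank two matrices. The hypersurface components of the Zariski closure of the boundary are therefore the irreducible cubic $\det X=0$, the five hyperplanes $f_i=0$, and possibly other hyperplanes $v_i^\top Xv_j=0$.

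An isomorphism $F_v\to F_{v'}$ must preserve the determinant up to a nonzero factor. By a theorem of Frobenius \cite{Fr97}, such a linear map of symmetric matrices has the form $X\mapsto gXg^\top$ with $g\in\mathrm{GL}_3(\mathbb C)$. Each $f_i$ is then proportional to some $(g^\top v'_j)^\top X(g^\top v'_k)$. Setting $X=\xi\xi^\top$ and comparing linear factors shows that the $v_i$ agree with the $g^\top v'_j$ up to order and scale. So one shape accounts for at most $5!$ values of $\chi_5(v)$. As $\chi_5$ takes infinitely many values near $v^0$, there are infinitely many shapes.
\end{proof}

\subsection{Sets of projections}
In the absence of paths, we apply Lemma~\ref{lem:chain} along the branches of a tree.

\begin{proposition}\label{prop:half}
Let $\K$ be regular and let $\mathcal S\subseteq\PP(\K)$ consist of maps of rank $k$. If $\mathcal S$ is a Lipschitz image of a bounded subset of $\R^s$, then $\mu(\{P\K\mid P\in\mathcal S\})\le s/2$.
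\end{proposition}
\begin{proof}
By \eqref{eq:stable}, we may assume that $\mathcal S$ has diameter at most $1/2$. For $j\geq0$, choose a $2^{-j-1}$-net $\mathcal N_j\subseteq\mathcal S$ with $O(2^{js})$ elements, where $\mathcal N_0=\{P_0\}$. Give each element of $\mathcal N_{j+1}$ a parent in $\mathcal N_j$ at distance at most $2^{-j-1}$. This defines a tree with finite levels.

Let $P\in\mathcal S$. If a node of level $J$ is within $2^{-J-1}$ of $P$, then its ancestor of level $j$ is within $2^{-j}$ of $P$. By K\"onig's lemma there is an infinite branch $P_0,P_1,\dots$ that converges to $P$. Apply Lemma~\ref{lem:chain} to it with $L=1$. The maps $U_j$ converge to an invertible map $U$. Since $d(P_j\K,P\K)\le\norm{P_j-P}$, the cones $R_j$ converge to $R(P)\coloneqq UP\K$. This is a copy of $P\K$ in the $k$-dimensional range of $P_0$, and
\[
d(R_j,R(P))\le e^3\sum_{i\geq j}4^{-i-1}\le e^34^{-j}.
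\]
The cone $R_j$ depends only on the node of level $j$. Thus, for every $j$, the set $\{R(P)\mid P\in\mathcal S\}$ is covered by $O(2^{js})$ balls of radius $e^34^{-j}$. Its Hausdorff dimension is at most $s/2$.
\end{proof}

The idempotents of rank $k$ form a manifold of dimension $2k(n-k)$. Those that preserve $\K$ satisfy a monotonicity inequality, and Minty's parametrization of monotone sets \cite{Mi62} removes half of the coordinates.

\begin{proposition}\label{prop:general}
Let $\K\subset\R^n$ be regular, and let $\FF$ be the family of its $k$-dimensional p-exposed faces. Then $\mu(\FF)\le k(n-k)/2$.
\end{proposition}
\begin{proof}
We may assume that $2\le k<n$. Fix $P_0\in\PP(\K)$ of rank $k$. By Proposition~\ref{prop:half}, separability and \eqref{eq:stable}, it suffices to embed a neighbourhood of $P_0$ in $\PP(\K)$ into $\R^{k(n-k)}$ in a bi-Lipschitz way.

Choose coordinates in which $P_0$ is the projection onto the first $k$ coordinates, and let $F=P_0\K\subset\R^k$. Take $u$ in the interior of $F^*$, and let $c$ be the barycentre of the measure $e^{-u(x)}dx$ on $F$. Homogeneity gives $u(c)=k$, so $H\coloneqq I-cu$ is invertible. Define a linear map into the $k\times(n-k)$ matrices by
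\[
\Lambda\begin{pmatrix}*&A\\B&*\end{pmatrix}\coloneqq HA+B^\top.
\]
Suppose that $\Lambda$ is not bi-Lipschitz on any neighbourhood of $P_0$ in $\PP(\K)$. Then there are $P_j\neq Q_j$ in $\PP(\K)$, both tending to $P_0$, such that $\Delta_j\coloneqq P_j-Q_j$ satisfies $\Delta_j/\norm{\Delta_j}\to X$ with $\Lambda(X)=0$. From $\Delta_j=P_j\Delta_j+\Delta_jQ_j$ we get $X=P_0X+XP_0$, so
\[
X=\begin{pmatrix}0&A\\B&0\end{pmatrix}.
\]
By \eqref{eq:square}, the map $I-\Delta_j^2$ sends $P_j\K$ into itself. Raising it to the power $\lfloor t/\norm{\Delta_j}^2\rfloor$ and letting $j\to\infty$ gives $e^{-tAB}F\subseteq F$ for $t\geq0$. Consequently
\[
e^{-t\tr(AB)}\int_Fe^{-u(e^{-tAB}x)}\,dx=\int_{e^{-tAB}F}e^{-u(x)}\,dx\le\int_Fe^{-u(x)}\,dx.
\]
Differentiation at $t=0$ yields $0\le\tr(AB)-u(ABc)=\tr(HAB)$. But $HA=-B^\top$, so $\tr(B^\top B)\le0$. Hence $B=0$ and $A=0$, which contradicts $\norm{X}=1$.
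\end{proof}

\section{Faces of five-dimensional cones}\label{sec:five}
Throughout this section $\K\subset\R^5$ is regular. There is only one shape of pointed cone in each of the dimensions $0$, $1$ and $2$. There are countably many four-dimensional faces, because their relative interiors are disjoint open subsets of the boundary of $\K$. For the same reason, each of them has countably many three-dimensional faces. So we need only consider the family $\FF$ of three-dimensional faces that lie in no four-dimensional face.

\subsection{Ordering nearby faces}\label{sec:order}
For each $F\in\FF$ choose a nonzero $h_F\in\K^*$ that vanishes on $F$. By the definition of $\FF$, it exposes $F$. The pairs $(F,h_F)$ lie in a separable metric space. By \eqref{eq:stable}, it is therefore enough to bound $\mu$ for the faces whose pair lies in a small neighbourhood of a given pair $(F_0,h_{F_0})$. We call these faces \emph{nearby}.

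Choose coordinates $(x,z,s)\in\R^3\times\R\times\R$ with $\lspan F_0=\{z=s=0\}$ and $h_{F_0}=s$. Let $\pi(x,z,s)=x$. The span of a nearby face $F$ is the image of a map
\[
\iota_F(x)=(x,\beta_F(x),\gamma_F(x)),
\]
where $\beta_F,\gamma_F$ are small linear functionals. After multiplying $h_F$ by a factor close to $1$, we can write
\[
h_F=s-\gamma_F(x)-p_F\,(z-\beta_F(x))
\]
with $p_F\in\R$ small. The cone $\bar F\coloneqq\pi F$ has the same shape as $F$ and is close to $\bar F_0$. Shrinking the neighbourhood, we find $v\in\R^3$ such that the unit ball centred at $v$ lies in every $\bar F$. A functional $f$ that is nonnegative on this ball satisfies
\begin{equation}\label{eq:ball}
\norm{f}\le f(v).
\end{equation}
Put
\[
\tau(F)\coloneqq p_F+\beta_F(v),\qquad\eta_{FG}\coloneqq h_F\circ\iota_G.
\]

The next lemma shows that the span of $F$ is a Lipschitz function of $\tau(F)$. The corresponding rectifiability result for directions of faces of codimension two is due to Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ07}. We also need a sign condition and a second order estimate.

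\begin{lemma}\label{lem:order}
Distinct nearby faces $F,G$ have $p_F\neq p_G$. Suppose that $p_F<p_G$, and put $\ell\coloneqq\beta_G-\beta_F$ and $\Delta\tau\coloneqq\tau(G)-\tau(F)$. Then $\ell$ is nonzero and is nonnegative on $\bar F\cap\bar G$, and
\begin{equation}\label{eq:order}
p_G-p_F+\norm{\ell}\le\Delta\tau,\qquad\norm{\eta_{FG}}+\norm{\eta_{GF}}\le\norm{v}\norm{\ell}\Delta\tau.
\end{equation}
In particular, $\tau$ is injective, and $p_F$, $\beta_F$ and $\gamma_F$ are Lipschitz functions of $\tau(F)$.
\end{lemma}
\begin{proof}
For either order of $F$ and $G$, substitution gives
\begin{equation}\label{eq:eta}
\eta_{FG}=\gamma_G-\gamma_F-p_F\ell,\qquad\eta_{FG}+\eta_{GF}=(p_G-p_F)\ell.
\end{equation}
The functional $\eta_{FG}$ is nonnegative on $\bar G$. It is nonzero, because $h_F$ exposes $F$ and $G\not\subseteq F$. The same holds with $F$ and $G$ exchanged. By \eqref{eq:ball},
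\[
0<\norm{\eta_{FG}}+\norm{\eta_{GF}}\le(p_G-p_F)\ell(v).
\]
So $p_F\neq p_G$ and $\ell\neq0$. If $p_F<p_G$, then \eqref{eq:eta} shows that $\ell\geq0$ on $\bar F\cap\bar G$, and hence $\norm{\ell}\le\ell(v)$. As $\Delta\tau=p_G-p_F+\ell(v)$, this proves \eqref{eq:order}. The first identity in \eqref{eq:eta} then gives $\norm{\gamma_G-\gamma_F}=O(\Delta\tau)$.
\end{proof}

\begin{proposition}\label{prop:amenable}
If $\K$ is amenable, then $\mu(\K)\le1$.
\end{proposition}
\begin{proof}
Fix an integer $\kappa$, and let $F,G$ be nearby faces that are amenable with constant $\kappa$ in our coordinates. For $x\in\bar G$ we have $\iota_Gx\in\K$, so
\[
\dist(x,\bar F)\le\dist(\iota_Fx,F)\le\kappa\dist(\iota_Fx,\K)\le\kappa\norm{\iota_F-\iota_G}\norm{x}.
\]
By symmetry and Lemma~\ref{lem:order}, the cones $\bar F$ in question form a Lipschitz image of a subset of $\R$. We conclude by taking the union over $\kappa$.
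\end{proof}

\subsection{Monotonicity of the projections}
A face does not determine a projection onto it, so Lemma~\ref{lem:order} does not yet allow us to use Proposition~\ref{prop:half}. We will show that the part of the projection that remains free can move, up to a Lipschitz error, only in the directions of a fixed pointed cone. The following lemma provides that cone.

\begin{lemma}\label{lem:pentagram}
Let $F\subset\R^3$ be a regular cone with at least five extreme rays. There is a functional $y_0$ such that $y_0(w)\geq2\norm{w}$ whenever $(I+w\ell)F\subseteq F$ for some nonzero $\ell\in F^*$.
\end{lemma}
\begin{proof}
The dual cone also has at least five extreme rays. Let $y_1,\dots,y_5$ generate five of them. In a planar section of $F^*$ they give the vertices of a convex pentagon. A point inside the central region cut out by its diagonals is interior to the convex hull of any four vertices. After scaling, we obtain $y_0$ such that the ball of radius $2$ around $y_0$ lies in the cone generated by any four of the $y_i$.

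Let $w$ and $\ell$ be as in the statement. Then $y_i+y_i(w)\ell\in F^*$. If $y_i(w)<0$, then
\[
y_i=\big(y_i+y_i(w)\ell\big)+|y_i(w)|\,\ell
\]
is a decomposition in $F^*$, so $\ell$ is a positive multiple of $y_i$. This happens for at most one $i$. Hence four of the $y_i$ are nonnegative at $w$, and so is every functional within distance $2$ of $y_0$.
\end{proof}

\begin{proposition}\label{prop:pexp}
If $\K$ is p-exposed, then $\mu(\K)\le1/2$.
\end{proposition}
\begin{proof}
Three-dimensional faces with at most four extreme rays have at most two shapes, and we remove them from $\FF$. For each remaining $F$, choose an idempotent $P_F$ with $P_F\K=F$. We localize as in Section~\ref{sec:order}, now using the triples $(F,h_F,P_F)$.

The map $\pi P_F-\pi$ vanishes on $\lspan F$, so
\begin{equation}\label{eq:PF}
P_F(x,z,s)=\iota_F\big(x+(z-\beta_F(x))\,a_F+h_F(x,z,s)\,b_F\big)
\end{equation}
for some $a_F,b_F\in\R^3$. These vectors are bounded over the nearby faces. Let $b=\lambda v$ with $\lambda>\sup_F\norm{b_F}$. Then $b-b_F\in\bar F$. Since $h_F\geq0$ on $\K$, replacing $b_F$ by $b$ in \eqref{eq:PF} gives another idempotent $\tilde P_F$ with $\tilde P_F\K=F$. It remains to control $a_F$.

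Let $p_F<p_G$, use the notation of Lemma~\ref{lem:order}, and put $w\coloneqq a_F-a_G$. The maps
\[
\pi\tilde P_F\iota_G=I+a_F\ell+b\,\eta_{FG},\qquad\pi\tilde P_G\iota_F=I-a_G\ell+b\,\eta_{GF}
\]
send $\bar G$ into $\bar F$ and $\bar F$ into $\bar G$, respectively. By \eqref{eq:order}, their product $S$ satisfies
\begin{equation}\label{eq:S}
S=I+w\ell+O(\norm{\ell}\Delta\tau),\qquad S\bar F\subseteq\bar F,
\end{equation}
with a constant that does not depend on $F$ and $G$.

Let $y_0$ be given by Lemma~\ref{lem:pentagram} for $\bar F_0$. We claim that, after shrinking the neighbourhood, there is $M>0$ such that
\begin{equation}\label{eq:claim}
\norm{w}\le y_0(w)+M\Delta\tau\qquad\text{whenever }p_F<p_G.
\end{equation}
Otherwise there are pairs $F_j,G_j$, whose triples tend to that of $F_0$, with $p_{F_j}<p_{G_j}$ and
\[
\norm{w_j}>y_0(w_j)+j\,\Delta\tau_j.
\]
Then $w_j\neq0$ and $\Delta\tau_j/\norm{w_j}\to0$. Passing to a subsequence, we have $w_j/\norm{w_j}\to\hat w$ and $\ell_j/\norm{\ell_j}\to\hat\ell$, where both limits have norm one and $y_0(\hat w)\le1$. Each interior point of $\bar F_0$ lies in $\bar F_j\cap\bar G_j$ for large $j$, so $\hat\ell\in\bar F_0^*$. The positive numbers $\varepsilon_j\coloneqq\norm{w_j}\norm{\ell_j}$ tend to zero, and \eqref{eq:S} becomes
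\[
S_j=I+\varepsilon_j\big(\hat w\hat\ell+o(1)\big).
\]
Therefore
\[
S_j^{\lfloor1/\varepsilon_j\rfloor}\longrightarrow\exp(\hat w\hat\ell)=I+\theta\hat w\hat\ell,\qquad\theta=\int_0^1e^{t\hat\ell(\hat w)}dt>0.
\]
The powers of $S_j$ preserve $\bar F_j$, so the limit sends $\bar F_0$ into itself. Lemma~\ref{lem:pentagram} gives $y_0(\hat w)\geq2$. This contradiction proves \eqref{eq:claim}.

Now consider the bounded parameter $\tau'(F)\coloneqq(M+1)\tau(F)-y_0(a_F)$. For $p_F<p_G$, inequality \eqref{eq:claim} gives
\[
\tau'(G)-\tau'(F)=(M+1)\Delta\tau+y_0(w)\geq\Delta\tau+\norm{a_F-a_G}.
\]
Together with Lemma~\ref{lem:order}, this shows that $\tilde P_F$ is a Lipschitz function of $\tau'(F)$. Proposition~\ref{prop:half} with $s=1$ completes the proof.
\end{proof}

\section{Cones with many shapes of faces}\label{sec:examples}

\subsection{The key construction}\label{sec:key}
We place planar convex bodies along a paraboloid and take their convex hull. This creates further faces that are hard to describe. We deal with them by the strategy of \cite{LRS25}, which is to pass to a nearby set in which every unwanted face is an extreme point. Here we must keep uncountably many faces, and we use an explicit formula in place of the intersection of balls in \cite[Section~3.2]{LRS25}.

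Let $Z\subset\R^m$ be compact with at least two points. Let $(C_z)_{z\in Z}$ be compact convex subsets of $\R^2$ with nonempty interior, depending continuously on $z$. We write points as $u=(x,w,s)\in\R^2\times\R^m\times\R$ and define
\[
A_z\coloneqq C_z\times\{(z,\norm{z}^2)\},\qquad D\coloneqq\conv\bigcup_{z\in Z}A_z,
\]
\[
g(u)\coloneqq s-\norm{w}^2,\qquad h_z(u)\coloneqq g(u)+\norm{w-z}^2.
\]
The function $h_z$ is affine and equals $\norm{z-z'}^2$ on $A_{z'}$. The set $D$ is compact. By strict convexity of $\norm{w}^2$, we have $g\geq0$ on $D$, with equality exactly on $\bigcup_zA_z$.

Fix $R>\max_{u\in D}\norm{u}$. For $\norm{u}<R$, put
\[
\delta(u)\coloneqq\dist(u,D),\qquad q(u)\coloneqq R^2-\norm{u}^2,\qquad\psi\coloneqq\delta+\delta^2/q,
\]
and let
\[
E\coloneqq\{u\mid\norm{u}<R,\ \psi(u)\le g(u)\}.
\]
Then $D\subseteq E$ and
\begin{equation}\label{eq:key}
\dist(u,D)\le g(u)\le h_z(u)\qquad\text{for all }u\in E,\ z\in Z.
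\end{equation}
Let $\K_Z\subset\R^{m+4}$ be the cone over $E$, and let $F_z$ be the cone over $A_z$. The latter has the same shape as the cone over $C_z$.

\begin{lemma}\label{lem:faces}
The cone $\K_Z$ is regular and each $F_z$ is an exposed face of it. Every proper face of $\K_Z$ of dimension at least two is a face of some $F_z$.
\end{lemma}
\begin{proof}
Let $u$ be the midpoint of two distinct points $u_1,u_2$ of the open ball. Let $\bar\delta$ and $\bar q$ be the averages of $\delta$ and $q$ at $u_1,u_2$. Then $\delta(u)\le\bar\delta$ and $q(u)>\bar q$, so
\[
\frac{\delta(u)^2}{q(u)}\le\frac{\bar\delta^2}{\bar q}\le\frac12\left(\frac{\delta(u_1)^2}{q(u_1)}+\frac{\delta(u_2)^2}{q(u_2)}\right).
\]
The first inequality is strict unless $\bar\delta=0$. Thus $\psi$ is convex, and any segment on which it is affine lies in $D$. As $g$ is concave, $E$ is convex. It is compact because $\psi\to\infty$ at the sphere of radius $R$. It has interior points because $\psi=0<g$ at the midpoint of two points from different sets $A_z$.

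By \eqref{eq:key}, $h_z\geq0$ on $E$. Equality forces $u\in D$, $g(u)=0$ and $w=z$, so $h_z$ exposes $A_z$. On a segment in the boundary of $E$ we have $\psi=g$, so both functions are affine there. Hence the segment lies in $D$, the function $g$ vanishes on it, and $w$ is constant on it. It therefore lies in one $A_z$. The $A_z$ are disjoint, so every proper face of $E$ with more than one point lies in one of them.
\end{proof}

\begin{proposition}\label{prop:realize}
Suppose that the $C_z$ are polygons and that $d_H(C_z,C_{z'})\le L\norm{z-z'}^2$ for all $z,z'\in Z$. Then $\K_Z$ is p-exposed.
\end{proposition}
\begin{proof}
Fix $z$. The convex function $\dist(x,C_z)-Lh_z(u)$ is nonpositive on every $A_{z'}$, and hence on $D$. It is also Lipschitz. So \eqref{eq:key} gives a constant $L'$, independent of $z$, such that
\[
\dist(x,C_z)\le L'h_z(u)\qquad\text{for all }u=(x,w,s)\in E.
\]
Let $C_z$ contain the disk with centre $o$ and radius $r$, and put $\lambda=L'/r$. For $u\in E$ and $h=h_z(u)$ we obtain
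\[
x+\lambda ho\in C_z+\lambda hC_z=(1+\lambda h)C_z.
\]
Extend $h_z$ to the linear functional $h=s-2\inProd{z}{w}+l\norm{z}^2$ of $(l,x,w,s)\in\R^{m+4}$, and set
\begin{equation}\label{eq:Pz}
P_z(l,x,w,s)\coloneqq\big(l+\lambda h,\ x+\lambda ho,\ (l+\lambda h)z,\ (l+\lambda h)\norm{z}^2\big).
\end{equation}
This linear map takes values in $\lspan F_z$, is the identity there, and sends $\K_Z$ into $F_z$. So $F_z$ is p-exposed. Its faces are p-exposed in $\K_Z$ too, since $F_z$ is polyhedral. By Lemma~\ref{lem:faces}, the other nonzero proper faces are extreme rays.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
The upper bound follows from Proposition~\ref{prop:general}, since $k(n-k)\le n^2/4$.

For the example, let $m=n-4$ and put
\[
\lambda_j\coloneqq\frac{2^{-j}}{j+1}\quad(j\geq0),\qquad\rho_j\coloneqq\lambda_{j-1}-2\lambda_j=\frac{2^{1-j}}{j(j+1)}\quad(j\geq1).
\]
To a sequence of digits $\epsilon_1,\epsilon_2,\ldots\in\{0,1\}$ associate
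\[
t=\sum_{j\geq1}\epsilon_j(\lambda_{j-1}-\lambda_j),\qquad\sigma(t)=\sum_{j\geq1}\epsilon_j\rho_j^2\in[0,1/3].
\]
Note that $\rho_{j+1}\le\rho_j/2$. If two sequences first differ at place $j$, then
\begin{equation}\label{eq:cantor}
|t-t'|\geq\rho_j,\qquad\tfrac23\rho_j^2\le|\sigma(t)-\sigma(t')|\le\tfrac43\rho_j^2.
\end{equation}
So the numbers $t$ form a Cantor set $T$ on which $\sigma$ is well defined, and $|\sigma(t)-\sigma(t')|\le\frac43|t-t'|^2$.

Choosing all digits by independent fair coin tosses gives a probability measure on $\sigma(T)^m$. By \eqref{eq:cantor}, a set of diameter less than $\frac23\rho_j^2$ has measure at most $2^{-jm}$. Since $\rho_j^2=4^{-j+o(j)}$, the mass distribution principle gives $\dim_H\sigma(T)^m\geq m/2$.

Let $Z=T^m$. For $z\in Z$, let $C_z$ be the polygon with vertices $(r,r^2)$, where $r$ takes the values
\[
0,\ 1,\ 2,\ 3,\quad r_i\coloneqq3+i+\sigma(z_i)\quad(i=1,\dots,m),
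\]
numbered in this order. Proposition~\ref{prop:realize} applies, so $\K_Z\subset\R^n$ is p-exposed. The cross-ratios of $F_z$ are $\chi_{4+i}=2(r_i-2)/(r_i-1)$. As $z$ varies, $\chi$ thus runs through a bi-Lipschitz image of $\sigma(T)^m$. Lemma~\ref{lem:lower}$(ii)$ gives $\mu(\K_Z)\geq m/2$.\qed

\subsection{Proof of Theorem~\ref{thm:five}}\label{sec:proof}
Item $(a)$ follows from Proposition~\ref{prop:pexp} and the case $n=5$ of Theorem~\ref{thm:general}.

\medskip
The upper bound in $(b)$ is Proposition~\ref{prop:amenable}. To attain it, use coordinates $(l,x,y,z,s)$ and let
\begin{align*}
\K_1&\coloneqq\{0\le x\le3l,\ \ 0\le y\le3l,\ \ x+y\le4l+z,\ \ s\le l\},\\
\K_2&\coloneqq\{l\geq0,\ \ s\geq0,\ \ z^2\le ls\}.
\end{align*}
The first cone is polyhedral. The second is the product of $\R^2$ with a three-dimensional second-order cone. Both are p-exposed, so the regular cone $\K=\K_1\cap\K_2$ is amenable. For $c\in[0,1]$, the functional $s-2cz+c^2l$ exposes the face of $\K$ on which $z=cl$ and $s=c^2l$. This face has the shape of the cone over the pentagon
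\[
\Pi_c\coloneqq\conv\{(0,0),\,(3,0),\,(0,3),\,(3,1+c),\,(1+c,3)\}.
\]
With this numbering, $\chi_5=(1+c)^2/9$. Lemma~\ref{lem:lower}$(ii)$ gives $\mu(\K)\geq1$.

\medskip
For $(c)$, let $Z\subset\R$ be the Cantor set of the numbers $z=\sum_{j\geq1}2\epsilon_j(z)3^{-j}$, with $\epsilon_j(z)\in\{0,1\}$. Choose pairwise disjoint closed arcs of the unit circle with lengths $2/j^2$, $j\geq1$. This is possible because their total length is less than $2\pi$. Let $\nu_j$ be the midpoint of the $j$th arc, and put
\[
f_j(x)\coloneqq\cos(j^{-2})-\inProd{\nu_j}{x},\qquad C_z\coloneqq\{x\mid\norm{x}\le1,\ f_j(x)\geq0\text{ if }\epsilon_j(z)=1\}.
\]
Thus the digits of $z$ determine which of a sequence of disjoint caps are cut from the disk. The depths of the caps tend to zero, so $C_z$ depends continuously on $z$. Let $\K_Z\subset\R^5$ be the cone of Section~\ref{sec:key}.

We first show that $F_z$ is nice. Identify functionals on $\lspan F_z$ with affine functions of $x$, and consider
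\[
\Gamma\coloneqq\{1-\inProd{\nu}{\cdot}\mid\norm{\nu}=1\}\cup\{f_j\mid\epsilon_j(z)=1\}.
\]
This set is compact and its members are positive at the origin, so its conic hull is closed. The inequalities in $\Gamma$ define $F_z$, so this conic hull is the dual of $F_z$ in its span. It therefore suffices to extend each $f\in\Gamma$.

For each such $f$ there is $M\geq0$ with $f+Mh_z\geq0$ on every $A_{z'}$. For $f=1-\inProd{\nu}{\cdot}$ take $M=0$. For $f=f_j$ take $M=9^j$: we have $f_j\geq-1$ on the disk, and $f_j$ can be negative on $C_{z'}$ only if $\epsilon_j(z')=0$, in which case $|z-z'|\geq3^{-j}$. The inequality passes to $D$. By \eqref{eq:key}, it holds on $E$ after increasing $M$. As $h_z$ vanishes on $A_z$, homogenizing $f+Mh_z$ gives the required extension.

Near a point of the open disk, $C_z$ is defined by at most one linear inequality. So all extreme points of $C_z$ lie on the unit circle, and they are exposed. Hence $F_z$ is a facially exposed three-dimensional cone, and its faces are nice in $F_z$ and therefore in $\K_Z$. By Lemma~\ref{lem:faces}, $\K_Z$ is nice.

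Finally, if $\epsilon_j(z)\neq\epsilon_j(z')$, then $\nu_j$ belongs to exactly one of $C_z,C_{z'}$, and
\[
d_H(C_z,C_{z'})\geq1-\cos(j^{-2})\geq j^{-4}/3.
\]
For the coin-tossing measure on $\{C_z\mid z\in Z\}$, a set of diameter less than $j^{-4}/3$ thus has measure at most $2^{-j}$. The mass distribution principle applies with every exponent, so this family has infinite Hausdorff dimension. By Lemma~\ref{lem:lower}$(i)$, $\mu(\K_Z)=\infty$.\qed

\begin{remark}\label{rem:arc}
In a space of larger dimension, the faces of a p-exposed cone can change shape along a continuous path. By Assouad's embedding theorem \cite{As83}, there are $m$ and $\zeta:[0,1]\to\R^m$ such that $\norm{\zeta(c)-\zeta(c')}$ lies between two positive multiples of $|c-c'|^{1/2}$. Proposition~\ref{prop:realize} applies to $Z=\zeta([0,1])$ and $C_{\zeta(c)}=\Pi_c$. With $o=(1,1)$ and $r=1$, the projections \eqref{eq:Pz} depend on $c$ in a $1/2$-H\"older way. So Proposition~\ref{prop:path} fails for $1/2$-H\"older paths.
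\end{remark}

\section{Conclusions and Some Open Questions}\label{sec:conc}
Although p-exposedness is defined one face at a time, it restricts how the faces of a cone can differ from each other. They have finitely many shapes in the semialgebraic case, and at most half a modulus in $\R^5$. The cones of Corollary~\ref{cor:dnn} and the cone $\K_1\cap\K_2$ of Section~\ref{sec:proof} are spectrahedral, so these restrictions also imply a negative answer to \cite[Question~2]{LRS25}.

We have not found the largest value of $\mu$ beyond dimension five.
\begin{quote}
\textbf{Question~1}. Does every regular p-exposed cone in $\R^n$, $n\geq6$, satisfy $\mu(\K)\le(n-4)/2$?
\end{quote}
The proof in Section~\ref{sec:five} uses the linear order on nearby faces of codimension two. We do not know a substitute for it in higher codimension.

By Theorem~\ref{thm:five}, the cones over the pentagons $\Pi_c$ cannot all be faces of a p-exposed cone in $\R^5$. By Remark~\ref{rem:arc}, they can in some dimension.
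\begin{quote}
\textbf{Question~2}. Is there a p-exposed cone in $\R^6$ whose faces include all of these shapes?
\end{quote}

\end{document}
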